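# Discrete Bases against the SVD: a Threshold at 2π/(π−2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Discrete Basis Problem asks for Boolean basis vectors whose disjunctions approximate the rows of a Boolean matrix. We ask what it costs to forbid overlaps among the vectors used for one row, when the number of wrong entries must be at most $K$ times the squared error of the rank-$k$ singular value decomposition. We count the basis vectors needed in the worst case over all matrices, with $K$ fixed and $k\to\infty$.

For $K<2$ no number depending only on $k$ suffices. With overlaps, $2^{O(\sqrt k\log k)}$ vectors suffice for every $K>2$. Without overlaps there is a second threshold, $\kappa=2\pi/(\pi-2)\approx5.50$: the number is $2^{\Theta(k)}$ for $2<K<\kappa$ and $2^{k^{1/2+o(1)}}$ for $K>\kappa$. The main tool is a central limit theorem for the entries of a low-rank matrix that cannot be simplified cheaply by splitting its rows or columns. The upper bounds are existence results.

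**Keywords:** discrete basis, SVD, tiling, binary rank, central limit theorem.

## 1 Introduction

A discrete basis summarizes Boolean data by vectors that are Boolean themselves. Miettinen [Mie05] defined the Discrete Basis Problem together with a version in which the basis vectors are disjoint, and described the latter as an analogue of the singular value decomposition (SVD). The analogy suggests a way to compare versions of the problem: fix the SVD as a yardstick, and count the basis vectors each version needs to come within a factor $K$ of its error.

There is a natural version between the two. The basis vectors may intersect, but those used for the same row may not. Every reconstructed 1 then has a single explanation. We call such decompositions *locally disjoint*, and ask which of its two neighbours this version resembles.

The answer changes abruptly at $K=2\pi/(\pi-2)$. Between 2 and this value, local disjointness is as expensive as full disjointness, up to a constant in the exponent, while overlapping bases are much smaller. Above it, the logarithm of the required size falls from order $k$ to $k^{1/2+o(1)}$. The constant is Gaussian in origin. We cut the matrix into blocks until the entries of its low-rank approximation are nearly normally distributed in each block, and a normal variable explains at most the fraction $2/\pi$ of the variance of a Boolean one.

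Section 1.1 fixes the notation. Section 2 states the result, proves the lower bounds and reduces relative error to additive error. Section 3 discusses related work. Section 4 gives the constructions, and Section 5 lists what remains open.

### 1.1 Notation

Matrices are in boldface, $\otimes$ is the Boolean product, and rank means real rank. The squared error of the rank-$k$ SVD is
$$E_k(\mathbf C)=\min_{\operatorname{rank}\mathbf L\le k}\|\mathbf C-\mathbf L\|_F^2 .$$
A *block* is a set $X\times Y$ of positions. Blocks used for covering are called *tiles*, and they may contain 0s. The *error* of a collection of tiles is the number of positions where the indicator of their union differs from $\mathbf C$.

A *state* of a block is a pair $\omega=(\mu,\nu)$ of probability distributions on $X$ and $Y$. Drawing $x\sim\mu$ and $y\sim\nu$ independently turns a matrix into a random variable, which we write in italics. Its $L^2$-norm is $\|\cdot\|$, while $|\cdot|$ denotes Euclidean length or cardinality. We put $\mathrm{KL}(\mu)=\sum_x\mu(x)\ln(|X|\mu(x))$ and $\mathrm{KL}(\omega)=\mathrm{KL}(\mu)+\mathrm{KL}(\nu)$.

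In a given state, every $W$ has an orthogonal decomposition
$$W=\mathbb EW+r(x)+c(y)+W^\circ ,$$
where $r$ and $c$ have mean zero and $W^\circ$ is *doubly centred*: all its row and column means vanish. Its SVD reads $W^\circ=\sum_i\lambda_iu_i(x)v_i(y)$, where $\lambda_i>0$ and both $(u_i)$ and $(v_i)$ are orthonormal systems of mean zero. We write $F(W)=\sum_i\lambda_i$ for the trace norm of $W^\circ$. If $W$ differs from $\langle\alpha_x,\beta_y\rangle$ by a function of $x$ plus a function of $y$, then
$$F(W)\le\tfrac12\left(\mathbb E|\alpha|^2+\mathbb E|\beta|^2\right),\tag{1.1}$$
with equality for $\alpha=(\sqrt{\lambda_i}u_i)_i$ and $\beta=(\sqrt{\lambda_i}v_i)_i$.

## 2 The Basis Size Problem

Section 2.1 defines the problem and states the main theorem. Section 2.2 settles its simple parts, and Section 2.3 proves the lower bounds for locally disjoint decompositions. Section 2.4 shows that the constructions may make a small additive error.

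### 2.1 Problem definition

A *decomposition of size $m$* of $\mathbf C\in\{0,1\}^{n\times d}$ consists of a basis $\mathbf B\in\{0,1\}^{m\times d}$ and a usage matrix $\mathbf S\in\{0,1\}^{n\times m}$. Its error is $\|\mathbf C-\mathbf S\otimes\mathbf B\|_1$. It is *disjoint* if the rows of $\mathbf B$ have disjoint supports. It is *locally disjoint* if the ordinary product $\mathbf{SB}$ is Boolean. Thus a decomposition is a collection of $m$ tiles, and it is locally disjoint exactly when the tiles are pairwise disjoint.

**Example 2.1.** The basis $\{(1,1,0),(0,1,1)\}$ is not disjoint. It represents the rows $(1,1,0)$ and $(0,1,1)$ in a locally disjoint way, but the row $(1,1,1)$ only with an overlap. □

**Problem 1 (Basis Size Problem).** Given $k\ge1$ and $K>0$, find the least $m$ such that every Boolean matrix $\mathbf C$ has a decomposition of size at most $m$ and error at most $K\cdot E_k(\mathbf C)$.

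We denote the answer by $m_\otimes$ for general, $m_+$ for locally disjoint and $m_\perp$ for disjoint decompositions. Clearly $m_\otimes\le m_+\le m_\perp$.

**Theorem 2.2.** *Let $\kappa=2\pi/(\pi-2)$. For fixed $K$ and $k\to\infty$, the following holds.*

| | $K<2$ | $2<K<\kappa$ | $K>\kappa$ |
|---|---|---|---|
| $\log m_\perp$ | $\infty$ | $\Theta(k)$ | $\Theta(k)$ |
| $\log m_+$ | $\infty$ | $\Theta(k)$ | $k^{1/2+o(1)}$ |
| $\log m_\otimes$ | $\infty$ | $O(\sqrt k\log k)$ | $O(\sqrt k\log k)$ |

The main content is the threshold in the middle row and its contrast with the last row. The first row and the first column are easy and are included for comparison.

### 2.2 The factor 2 and the disjoint version

**Lemma 2.3.** *If $K<2$, then $m_\otimes=\infty$.*

*Proof.* Every Boolean $n\times n$ matrix has $E_1\le n^2/4$, by the constant matrix $\frac12$. There are at most $2^{2nm}$ decompositions of size $m$. For fixed $m$ and a uniformly random matrix, Hoeffding's inequality shows that with high probability all of them have error $(\frac12-o(1))n^2$ or more. ■

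**Lemma 2.4.** *If $K>2$, then $\log m_\perp=\Theta(k)$.*

*Proof.* The $k\times2^k$ matrix of all Boolean columns has $E_k=0$. A disjoint decomposition of size $m$ produces at most $m$ distinct nonzero columns, so $m_\perp\ge2^k-1$.

For $r\ge k$, Guruswami and Sinop [GS12] show that projecting all rows on the span of at most $r$ suitably chosen rows has squared error at most $\frac{r+1}{r+1-k}E_k$. Group the columns by their pattern on the chosen rows, and take the at most $2^r$ groups as the basis. Each projected row is constant on each group. If the fraction of 1s there is $p$, any constant has mean squared error at least $p(1-p)$, while the majority value errs on a fraction $\min\{p,1-p\}\le2p(1-p)$. Hence $r=O(k)$ suffices. ■

### 2.3 The locally disjoint version

We first measure how far a change of state can move a factorization.

**Definition 2.5 (balanced pairs and displacement).** Vectors $a_x,b_y\in\mathbb R^r$ form a *balanced pair* if, in the uniform state, $a$ and $b$ both have mean zero and covariance $\mathbf D=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, with all $\sigma_i>0$. The *displacement* $\Delta(\mu)$ is the infimum of $\mathbb E|a_x-a^*|^2$ over all couplings of $x\sim\mu$ with any random vector $a^*$ of mean zero and covariance $\mathbf D$. We define $\Delta(\nu)$ from $b$ in the same way and put $\Delta(\omega)=\Delta(\mu)+\Delta(\nu)$.

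Since couplings can be mixed, $\Delta(\mu)$ is convex in $\mu$. Below, $a_i$ and $b_i$ denote coordinates.

**Lemma 2.6.** *Let $W=\sum_i\theta_ia_ib_i$ with $|\theta_i|\le1$, and let $\sigma\ge\sigma_i$ whenever $\theta_i\ne0$. In every state $\omega=(\mu,\nu)$:*

1. $\|W^\circ\|\ge(\sum_i\theta_i^2\sigma_i^2)^{1/2}-3\sqrt{\sigma\Delta(\omega)}$.
2. *The quantity $G_W(\omega)=F(W)-\frac12\sum_i|\theta_i|\,\mathbb E(a_i^2+b_i^2)$ lies in $[-\Delta(\omega),0]$.*
3. *If $\nu$ is uniform, then $\Delta(\mu)\le\mathbb E|a|^2+\operatorname{tr}\mathbf D-2F(\langle a,b\rangle)$.*

*Proof.* Take independent couplings that attain $\Delta(\omega)$ up to an arbitrarily small amount, which we suppress. Put $e=a-a^*$ and $e'=b-b^*$.

(1) The variable $W^*=\sum\theta_ia_i^*b_i^*$ is doubly centred. Its singular values are at most $\sigma$, and its norm is $v=(\sum\theta_i^2\sigma_i^2)^{1/2}$. Let $\varepsilon^2=\sigma\Delta(\omega)$ and write
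$$W-W^*=\sum\theta_ie_ib_i^*+\sum\theta_ia_i^*e_i'+\sum\theta_ie_ie_i'.$$
The first two sums have norm at most $\varepsilon$. The inner product of the third with $W^*$ is at most $\sigma\sum\|e_i\|\|e_i'\|\le\varepsilon^2$ in absolute value. Hence $v\|W^\circ\|\ge\mathbb E[WW^*]\ge v^2-2\varepsilon v-\varepsilon^2$. This proves the claim if $v>\varepsilon$, and otherwise it is trivial.

(2) The upper bound is (1.1). For the lower bound, $Q=\sum_i\operatorname{sgn}(\theta_i)a_i^*b_i^*/\sigma_i$ is doubly centred with operator norm at most 1, so $F(W)\ge\mathbb E[WQ]$. For $\theta_i\neq0$,
$$\begin{aligned}\operatorname{sgn}(\theta_i)\,\mathbb E[a_ib_iQ]&\ge\sigma_i+\mathbb E[e_ia_i^*]+\mathbb E[e_i'b_i^*]-\|e_i\|\|e_i'\|\\&\ge\tfrac12\mathbb E(a_i^2+b_i^2)-\|e_i\|^2-\|e_i'\|^2 .\end{aligned}$$
Multiply by $|\theta_i|$ and sum.

(3) In the SVD $\langle a-\mathbb Ea,b\rangle=\sum\lambda_lu_lv_l$ we have $v_l=\langle q_l,\mathbf D^{-1/2}b\rangle$ for orthonormal vectors $q_l$. So $a-\mathbb Ea=\sum\lambda_lu_l\mathbf D^{-1/2}q_l$. Complete $(q_l)$ to an orthonormal basis, and complete $(u_l)$ with independent random signs. Then $a^*=\sum u_l\mathbf D^{1/2}q_l$ is admissible and $\mathbb E\langle a,a^*\rangle=\sum\lambda_l$. ■

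**Theorem 2.7.** *If $K<\kappa$, then $\log m_+=\Omega(k)$.*

*Proof.* Let $N=k-1$ and index the rows and columns by $\{\pm1\}^N$. Put $Z=\langle x,y\rangle/\sqrt N$, and let $C$ be the indicator of $Z>0$. The matrix $\frac12+Z/\sqrt{2\pi}$ has rank at most $k$. Its mean squared error tends to $\frac14-\frac1{2\pi}=\frac1{2\kappa}$. It therefore suffices to show, along any sequence of values of $k$, that $m=2^{o(k)}$ disjoint tiles err on a fraction $\frac12-o(1)$ of the positions.

Discard the tiles of relative size below $1/(mN)$, which changes a fraction at most $1/N$ of the positions. Let $U$ be the union of the others. If $\Pr[U]\to0$, the claim is clear. Passing to a subsequence, assume that $\Pr[U]\ge e^{-M}$ for a constant $M$.

Let $g(t)=\ln\mathbb E[e^{tZ}\mid U]$. Then $g''(t)$ is the variance of $Z$ under the distribution proportional to $1_Ue^{tZ}$. With $\rho=\tanh(t/\sqrt N)$, the weight $e^{tZ}$ is proportional to
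$$\prod_i(1+\rho x_iy_i)=\mathbb E_\xi\prod_i\bigl(1+\sqrt{|\rho|}\,\xi_ix_i\bigr)\bigl(1+\operatorname{sgn}(\rho)\sqrt{|\rho|}\,\xi_iy_i\bigr),$$
where $\xi$ is uniform on $\{\pm1\}^N$. Because the tiles are disjoint, our distribution is a mixture of states, one for each tile and each $\xi$. For bounded $t$, each of them has $\mathrm{KL}(\omega)\le\ln(mN)+O(N^{3/4})=o(N)$.

Marton's inequality [Mar86] couples any distribution $\mu$ on the cube with the uniform one at expected Hamming distance at most $\sqrt{N\,\mathrm{KL}(\mu)/2}$. For the balanced pair $(x/N^{1/4},y/N^{1/4})$ and $\sigma=N^{-1/2}$, this gives $\sigma\Delta(\omega)=o(1)$. By Lemma 2.6(1), $Z$ has variance at least $1-o(1)$ in each state, and hence in the mixture.

So for every fixed $T$ there is $\varepsilon=o(1)$ such that $g(t)-(1-\varepsilon)t^2/2$ is convex on $[-T,T]$. This function vanishes at 0 and is at most $M+o(1)$, since $\mathbb Ee^{tZ}\le e^{t^2/2}$. By convexity its absolute value is at most $(M+o(1))|t|/T$. As $T$ is arbitrary, $g(t)\to t^2/2$ for every $t$. Thus $Z$ conditioned on $U$ is asymptotically standard normal, and the error fraction
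$$\Pr[C=1]+\Pr[U]\,\bigl(1-2\Pr[C=1\mid U]\bigr)$$
tends to $\frac12$. ■

For larger $K$, a standard reduction from set disjointness gives a weaker bound.

**Lemma 2.8.** *For every $K$ we have $\log m_+=\Omega(\sqrt k)$.*

*Proof.* We use Razborov's lemma [Raz92]. Let $t=4\ell-1$ be large, and let $P_j$ be uniform on the pairs of $\ell$-subsets of $\{1,\dots,t\}$ with $j$ common elements. Then every block $R$ satisfies $P_1(R)\ge c_1P_0(R)-2^{-c_2t}$, where $c_1,c_2>0$ are absolute constants.

Fix a large integer $M=M(K)$. Choose such a $t=\Theta(\sqrt k)$ with $Mt^2\le k$. Index the rows and columns by the words of length $t$ over $Mt$ letters, let $I$ count the places where two words agree, and let $C$ be the indicator of $I=0$. The matrix $1-I$ has rank at most $Mt^2$ and mean squared error at most $\mathbb E[I(I-1)]\le M^{-2}$. Both events $I=0$ and $I=1$ have probability at least $1/(2M)$. So tiles with error at most $KE_k$ err with probability at most $2K/M$ conditioned on either event.

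Map sets to words as follows. For each element choose three distinct random letters. A row set uses the first letter if it contains the element, and the second otherwise. A column set uses the first letter if it contains the element, and the third otherwise. Finally, permute the places at random. For $j=0,1$, a pair from $P_j$ becomes uniform on $\{I=j\}$, and disjoint tiles pull back to disjoint blocks. Summing Razborov's inequality and averaging gives $2K/M\ge c_1(1-2K/M)-m2^{-c_2t}$. Hence $m=2^{\Omega(t)}$. ■

### 2.4 From additive to relative error

The error $E=E_k(\mathbf C)$ may be an arbitrarily small fraction of $nd$. We handle this by finding an exactly low-rank Boolean matrix near $\mathbf C$ and then repairing a few small blocks.

**Lemma 2.9.** *Some real matrix $\mathbf L'$ of rank less than $2k$ differs from $\mathbf C$ in at most $11k^2E$ positions.*

*Proof.* Assume that $\operatorname{rank}\mathbf C\ge2k$. Let $N_j$ count the nonsingular $j\times j$ submatrices. Let $e_j$ be the sum of their squared determinants, which equals the $j$th elementary symmetric polynomial of the squared singular values. Integrality and Hadamard's inequality give $N_j\le e_j\le j^jN_j$.

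Split each monomial of $e_{2k}$ into its first $k$ and last $k$ factors. The latter avoid the $k$ largest singular values, so $e_{2k}\le e_kE^k/k!$. Thus $N_{2k}/N_k\le(\mathrm eE)^k$, and $N_{j+1}\le\mathrm eEN_j$ for some $j$ with $k\le j<2k$.

For a nonsingular $j\times j$ submatrix $\mathbf C_{IJ}$, the matrix $\mathbf C_{\cdot J}\mathbf C_{IJ}^{-1}\mathbf C_{I\cdot}$ differs from $\mathbf C$ at $(x,y)$ exactly when adding row $x$ and column $y$ gives a nonsingular submatrix of order $j+1$. On average over $(I,J)$, this happens at most $(j+1)^2N_{j+1}/N_j\le11k^2E$ times. ■

Sudakov and Tomon [ST23] proved that a Boolean matrix of rank $r$ has deterministic communication complexity $O(\sqrt r)$. In particular, its 1s are the union of $2^{O(\sqrt r)}$ disjoint tiles.

**Lemma 2.10.** *Some Boolean matrix $\mathbf P$ of rank at most $8k^3$, whose 1s are the union of $2^{O(\sqrt k)}$ disjoint tiles, differs from $\mathbf C$ in at most $187k^6E$ positions.*

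*Proof.* Write $(L'_{xy})^2-L'_{xy}=\langle\alpha_x,\beta_y\rangle$ in dimension $r<4k^2$. This matrix has at most $11k^2E$ nonzero entries.

Let $V_0=\{0\}$ and $X_0=\{x:\alpha_x=0\}$. As long as $X_{\ge i}=\{x:\alpha_x\notin V_{i-1}\}$ is nonempty, choose a subspace $V_i\supseteq V_{i-1}$ of least dimension such that at most $(r-\dim V_i)|X_{\ge i}|/(r+1)$ rows have $\alpha_x\notin V_i$. Then $V_i\neq V_{i-1}$. Let $X_i=\{x:\alpha_x\in V_i\setminus V_{i-1}\}$. By minimality, a proper subspace of $V_i$ containing $V_{i-1}$ misses at least $|X_{\ge i}|/(r+1)$ rows of $X_i$. Define $V'_j$, $Y_{\ge j}$ and $Y_j$ from the vectors $\beta_y$ likewise.

Call $(i,j)$ *bad* if $V_i\not\perp V_j'$. Suppose that $(i,j)$ is a coordinatewise minimal bad pair. Then $V_i\cap V_j'^\perp$ is a proper subspace of $V_i$ containing $V_{i-1}$. For each $x\in X_i$ with $\alpha_x$ outside it, $V_j'\cap\alpha_x^\perp$ is a proper subspace of $V_j'$ containing $V'_{j-1}$. So $X_i\times Y_j$ has at least $|X_{\ge i}||Y_{\ge j}|/(r+1)^2$ nonzero entries. Every bad block lies in $X_{\ge i}\times Y_{\ge j}$ for some minimal bad pair. Hence the bad blocks have total size at most $16k^4\cdot11k^2E$.

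Let $\mathbf P$ be 0 on the bad blocks and equal to $\mathbf L'$ elsewhere. It is Boolean, and it has rank less than $2k$ on each of the at most $4k^2$ row classes. Apply [ST23] to each class. ■

**Theorem 2.11.** *Let $K\ge2$ and let $k$ be large. Suppose that for every Boolean matrix $\mathbf C$, of any size $n\times d$, and every $\mathbf L$ of rank at most $k$, there are at most $m$ tiles with error at most*
$$K\|\mathbf C-\mathbf L\|_F^2+k^{-11}nd.\tag{2.12}$$
*Then every Boolean matrix has at most $k^{11}m+2^{O(\sqrt k)}$ tiles with error at most $(K+2/k)E_k$. The same holds with disjoint tiles in both statements.*

*Proof.* If $E=0$, use $\mathbf P$. Otherwise let $\mathbf L$ attain $E$. The matrix $\mathbf L-\mathbf P$ has rank at most $9k^3$ and squared Frobenius norm $O(k^6E)$. So the sum $T$ of its singular values satisfies $8T\le k^5\sqrt E$.

Write $L_{xy}-P_{xy}=\langle\alpha_x,\beta_y\rangle$ with $\sum|\alpha_x|^2=\sum|\beta_y|^2=T$. For $s\in\mathbb Z$ let $R_s=X_s\times Y_s$, where
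$$X_s=\{x:2^{s-1}<|\alpha_x|^2\le2^s\},\qquad Y_s=\{y:|\beta_y|^2\ge2^{-s-4}\}.$$
These blocks have disjoint row sets and contain every position with $|L-P|\ge\frac14$. Since $\sum2^s|X_s|\le2T$ and $\sum2^{-s}|Y_s|\le32T$, the Cauchy–Schwarz inequality gives $\sum\sqrt{|R_s|}\le k^5\sqrt E$.

Keep the blocks with $\sqrt{|R_s|}>k^{-6}\sqrt E$. There are at most $k^{11}$ of them, of total size at most $k^{10}E$. The other blocks have total size at most $E/k$. Apply the hypothesis on each kept block, so that the additive terms total at most $E/k$.

The complement of the kept blocks consists of at most $k^{11}+1$ disjoint blocks, and there we use the tiles of $\mathbf P$. Outside all $R_s$, an error of $\mathbf P$ implies $|C-L|>\frac34$, and so it is paid for by $2(C-L)^2$. ■

## 3 Related work

This section describes the closest earlier work and the origins of our tools.

**Boolean decompositions.** Discrete bases are compared with the SVD experimentally in [MMG+08]. Approximation algorithms such as those of [KPRW19] measure their output against the best decomposition with Boolean factors, rather than the best real one. At zero error, general and locally disjoint decompositions give the Boolean rank and the binary rank, which are surveyed in [Par26].

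**The log-rank problem.** Restricted to matrices with $E_k=0$, Problem 1 is a form of the log-rank problem. Lovett [Lov16] proved the bound $2^{O(\sqrt k\log k)}$, and Sudakov and Tomon [ST23] improved it to $2^{O(\sqrt k)}$, the best published bound we know. Hunter et al. [HMST24] find large constant submatrices in nonnegative integer matrices of low rank, with tight examples close to the matrix of Lemma 2.8. These results assume exactly low rank, whereas Theorem 2.2 makes no assumption on the data. The random tiles of Section 4.3 are those of Rothvoß [Rot14].

**Gap-Hamming.** The matrix in Theorem 2.7 comes from the Gap-Hamming problem. Its linear lower bound, and the principle that inner products cannot concentrate on a large block, are due to Chakrabarti and Regev [CR12]; see also [HLPS19] for protocols. Theorem 2.7 is the variant we need for disjoint tiles. The new fact is that this obstruction is extremal: no family of matrices forces exponential size at any fixed factor above $\kappa$.

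**Other tools.** Lemma 2.9 combines volume sampling [DRVW06] with the integrality of minors, used for a related purpose in [CW09]. Lemma 2.6(3) is a form of the Bures–Wasserstein formula [Gel90]. Jiang, Lee and Vempala [JLV20] relate the normality of inner products of log-concave vectors to third moments, using Eldan's localization [Eld13]. Our limit theorem borrows the idea of controlling exponential tilts by third moments, but it does not assume log-concavity.

## 4 Constructions

Section 4.1 proves the central limit theorem, and Section 4.2 uses it to construct disjoint tiles. Section 4.3 gives the simpler construction with overlaps.

### 4.1 A central limit theorem

We begin with second-order conditions at an extremal state.

**Lemma 4.1.** *Let $\mathcal W$ be a finite family of matrices, $\Psi$ a matrix, and $w,\Gamma>0$. Suppose that $\omega$ minimizes*
$$\mathrm{KL}(\omega)+w\sum_{W\in\mathcal W}F(W)+\Gamma\,\mathbb E\Psi$$
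*plus an affine function of $(\mu,\nu)$. Then, for $W\in\mathcal W$ and all $f(x)$, $g(y)$ of mean zero:*

1. $|\mathbb E[\Psi W^\circ]|\le F(W)/\Gamma$.
2. $|\mathbb E[fgW^\circ]|\le\|f\|\|g\|/w$.
3. $|\mathbb E[f(W^\circ)^2]|\le2\|W^\circ\|\|f\|/w$, *and likewise for $g$.*
4. $|\mathbb E(W^\circ)^3|\le12\|W^\circ\|^2/w$.

*Proof.* Perturb the state to $((1+tf)\mu,(1+tg)\nu)$. By (1.1), each term $F(W)$ is bounded above by an affine function of $t$, with equality at $t=0$. Replacing any of these terms by its bound preserves the minimum at 0.

Replace all of them and differentiate twice. This gives
$$\|f\|^2+\|g\|^2+2\Gamma\,\mathbb E[fg\Psi]\ge0 .$$
If $W^\circ=\sum\lambda_iu_iv_i$, it follows that $|\mathbb E[u_iv_i\Psi]|\le1/\Gamma$, which proves (1).

Now take $g=0$ and keep one term $F(W)$ exact. Put $M_{ij}=\mathbb E[fu_iu_j]$, $e_i=\mathbb E[fu_i]$ and $\boldsymbol\Lambda=\operatorname{diag}(\lambda_i)$. The term equals $\operatorname{tr}\bigl[(\boldsymbol\Lambda(\mathbf I+t\mathbf M-t^2ee^T)\boldsymbol\Lambda)^{1/2}\bigr]$, and its second derivative at 0 is
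$$-\sum_{i,j}\frac{\lambda_i\lambda_jM_{ij}^2}{2(\lambda_i+\lambda_j)}-\sum_i\lambda_ie_i^2 .$$
Therefore
$$\tfrac14\sum_{i,j}\min\{\lambda_i,\lambda_j\}M_{ij}^2+\sum_i\lambda_ie_i^2\le\|f\|^2/w.\tag{4.2}$$
Taking $f=u_i$ shows that $\lambda_i\le1/w$, which proves (2). For (3), apply (4.2) to
$$|\mathbb E[f(W^\circ)^2]|=\Bigl|\sum\lambda_i^2M_{ii}\Bigr|\le\Bigl(\sum\lambda_i^3\Bigr)^{1/2}\Bigl(\sum\lambda_iM_{ii}^2\Bigr)^{1/2}.$$

For (4), let $T_{ijl}=\mathbb E[u_iu_ju_l]$ and $T'_{ijl}=\mathbb E[v_iv_jv_l]$. By symmetry we may assume, at the cost of a factor 3, that $\lambda_l$ is the largest of $\lambda_i,\lambda_j,\lambda_l$. Then (4.2) with $f=u_l$ gives
$$\sum_{i,j,l}\lambda_i\lambda_j\lambda_lT_{ijl}^2\le3\sum_l\lambda_l^2\sum_{i,j}\min\{\lambda_i,\lambda_j\}T_{ijl}^2\le12\|W^\circ\|^2/w .$$
The same bound holds for $T'$. Since $\mathbb E(W^\circ)^3=\sum\lambda_i\lambda_j\lambda_lT_{ijl}T'_{ijl}$, the Cauchy–Schwarz inequality finishes the proof. ■

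**Theorem 4.3.** *Fix an integer $h\ge1$. For infinitely many $k$, let $(a,b)$ be a balanced pair of dimension at most $k$, with $\sum\sigma_i^2\le1$ and $\sum\sigma_i^2\to1$. Suppose that every state satisfies*
$$\Delta(\omega)\le k^{-2/h}(\mathrm{KL}(\omega)+1).$$
*Then in the uniform state $\langle a,b\rangle$ converges in distribution to $\mathrm N(0,1)$.*

*Proof.* We split the spectrum into bands and show that each band is asymptotically normal and independent of the later ones. We may pass to subsequences freely.

*Bands.* Put $w=k^{1/(2h)}$, so that $\Delta\le w^{-4}(\mathrm{KL}+1)$. For $s<h$, band $s$ consists of the indices with $w^{-s}<\sigma_i\le w^{1-s}$. Band $h$ consists of the remaining indices. In every band $s$ we have $\sigma_i\le w^{1-s}$ and $\sum\sigma_i\le w^s$; for $s=h$ this uses $w^h=\sqrt k$. Let $Z_s=\sum a_ib_i$ and $v_s=\sum\sigma_i^2$, with both sums over band $s$. Assume that $v_s\to\bar v_s$.

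Call a sequence of states *$s$-regular* if $\mathrm{KL}\le w^{s+1}$ for large $k$ and $\sum_{j\ge s}(\operatorname{Var}Z_j-v_j)\le o(1)$. We claim that along every $s$-regular sequence, $(Z_j-\mathbb EZ_j)_{j\ge s}$ converges to independent centred normal variables with variances $\bar v_j$. The uniform states are 1-regular, so the claim implies the theorem. We use downward induction on $s$, the case $s=h+1$ being empty.

*A test function.* Let $\omega^0$ be $s$-regular, and assume that its centred vector converges in distribution to $\zeta=(\zeta_s,\dots,\zeta_h)$. Fix $t_0,\eta,T>0$. Fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-T,T]$. Fix also a smooth compactly supported $\varphi:\mathbb R^{h-s}\to[-1,1]$, which is a constant if $s=h$. For $0\le t\le t_0$ define
$$\psi(t,z)=e^{tz_s-\bar v_st^2/2}\,\chi(z_s-\bar v_st)\,\varphi(z_{s+1},\dots,z_h).$$
This function and its first derivatives are bounded. Writing $\partial_j$ for $\partial/\partial z_j$, it satisfies the Stein-type identity
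$$\partial_t\psi=z_s\psi-\bar v_s\partial_s\psi.\tag{4.4}$$

*An extremal state.* Let $A\to\infty$ so slowly that $A\le\ln k$ and $A\sum_{j\ge s}(\operatorname{Var}_{\omega^0}Z_j-v_j)\le o(1)$. For a real vector $q=(q_j)_{j\ge s}$ put $z_j=Z_j-q_j$ and
$$\Psi=\psi(t,z)+\eta t+A\sum_{j\ge s}(z_j^2-v_j).$$
Let $\mathcal W=\{Z_s\}\cup\{Z_s\pm Z_j:j>s\}$ and $\Gamma=w^{s+3/2}$. Choose a state $\omega$, a time $t\in[0,t_0]$ and a vector $q$ minimizing
$$\mathrm{KL}(\omega)+w\sum_{W\in\mathcal W}G_W(\omega)+\Gamma\,\mathbb E_\omega\Psi .$$
The minimum exists, because the function is continuous and tends to infinity with $|q|$.

By Lemma 2.6(2), the middle term lies between $-(\mathrm{KL}+1)/2$ and 0 for large $k$. Comparison with the point $(\omega^0,t_0,\mathbb E_{\omega^0}Z)$ gives
$$\frac{\mathrm{KL}(\omega)}{2\Gamma}+\mathbb E_\omega\Psi\le\mathbb E\psi(t_0,\zeta)+\eta t_0+o(1).\tag{4.5}$$
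Since $\Psi\ge-A-O(1)$, we get $\mathrm{KL}(\omega)=O(A\Gamma)\le w^{s+2}$, and hence $\Delta(\omega)\le2w^{s-2}$.

From now on we work in the state $\omega$. Apply Lemma 2.6(1), with $\sigma=w^{1-s}$, to the linear combinations of the $Z_j$ for $j\ge s$. It shows that the Gram matrix of the $Z_j^\circ$ is at least $\operatorname{diag}(v_j)-O(w^{-1/2})\mathbf I$ in the semidefinite order. On the other hand, (4.5) gives $\sum_j(\mathbb Ez_j^2-v_j)\le O(1/A)$. So in the orthogonal decomposition $z_j=\delta_j+r_j(x)+c_j(y)+Z_j^\circ$ we have
$$\delta_j^2+\|r_j\|^2+\|c_j\|^2=O(1/A),$$
and the Gram matrix tends to $\operatorname{diag}(\bar v_j)$. In particular, the minimizers are $(s+1)$-regular.

*The minimizer has $t=0$.* Stationarity in $q_j$ gives $2A\delta_j=-\mathbb E\,\partial_j\psi$. Moreover,
$$\mathbb E[z_j^2Z_s^\circ]=\mathbb E[(Z_j^\circ)^2Z_s^\circ]+2\mathbb E[(r_j+c_j)Z_j^\circ Z_s^\circ]+2\mathbb E[r_jc_jZ_s^\circ]+2\delta_j\mathbb E[Z_j^\circ Z_s^\circ].$$
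The first three terms are $O(1/w)$, by Lemma 4.1(2)–(4) and the identities
$$6UV^2=(U+V)^3+(U-V)^3-2U^3,\qquad4UV=(U+V)^2-(U-V)^2 .$$
By (1.1) we have $F(Z_s)\le2w^s+\Delta(\omega)=o(\Gamma)$, so Lemma 4.1(1) gives $\mathbb E[\Psi Z_s^\circ]=o(1)$. Together with (4.4), these facts yield
$$o(1)=\mathbb E[\psi Z_s^\circ]-\sum_j\mathbb E[\partial_j\psi]\,\mathbb E[Z_j^\circ Z_s^\circ]=\mathbb E[z_s\psi-\bar v_s\partial_s\psi]+o(1)=\mathbb E\,\partial_t\psi+o(1).$$
Thus $\partial_t\mathbb E\Psi=\eta+o(1)>0$, which forces $t=0$ for large $k$.

*Conclusion.* Let $\bar\varphi$ be the mean of $\varphi$ under independent centred normal variables with variances $\bar v_{s+1},\dots,\bar v_h$. The induction hypothesis, Chebyshev's inequality and the lower bound on the Gram matrix give
$$\mathbb E_\omega\Psi\ge\mathbb E_\omega[\chi(z_s)\varphi]-O(Aw^{-1/2})\ge\bar\varphi-T^{-2}-o(1).$$
Insert this in (4.5), let $k\to\infty$ and then $\eta\to0$, and repeat the argument with $-\varphi$. We obtain $|\mathbb E\psi(t_0,\zeta)-\bar\varphi|\le T^{-2}$. For $\varphi\ge0$, let $T\to\infty$ and let $\chi$ increase to 1. Then
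$$\mathbb E\bigl[e^{t_0\zeta_s}\varphi(\zeta_{s+1},\dots,\zeta_h)\bigr]=e^{\bar v_st_0^2/2}\,\bar\varphi\qquad\text{for all }t_0>0.$$
By the uniqueness of Laplace transforms, $\zeta$ has the claimed distribution. ■

### 4.2 A construction for the locally disjoint version

Fix $K>\kappa$ and an integer $h\ge1$. Let $\mathbf C$ be Boolean and let $\mathbf L$ have rank at most $k$. For a block $R$ in its uniform state, let $\varepsilon(R)=\mathbb E(C-L)^2$, let $s(R)$ be the standard deviation of $L$, and let $p(R)\le\frac12$ be the frequency of the minority value of $C$. Our potential is
$$\Phi(R)=F(L)+s(R)\le2\sqrt k\,s(R).$$

A *cut* splits the rows, or the columns, of $R$ into two nonempty parts. It produces blocks $R_1,R_2$ of relative sizes $\alpha$ and $1-\alpha$. Put $\tau=k^{-2/h}/12$, and let $H$ be the binary entropy in nats. The cut is *efficient* if
$$\Phi(R)-\alpha\Phi(R_1)-(1-\alpha)\Phi(R_2)\ge\tau\,s(R)H(\alpha).$$
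A block with $s(R)>0$ and no efficient cut is *stable*.

**Lemma 4.6.** *For all sufficiently large $k$, every stable block has $p(R)\le K\varepsilon(R)$.*

*Proof.* Suppose that there are counterexamples with $k\to\infty$. Let $Z=(L-\mathbb EL)/s(R)$, and note that stability is unaffected by this normalization. Write $Z=r(x)+c(y)+\langle a,b\rangle$, where $(a,b)$ is the balanced pair given by the SVD of $Z^\circ$.

Consider a row cut, and let $\mu'$ be uniform on its first part. Averaging Lemma 2.6(3) over both parts shows that the cut lowers the average of $F$ by at least $\alpha\Delta(\mu')/2$. The law of total variance and the inequality $s\le(1+s^2)/2$ show that it lowers the average of $s$ by at least $\alpha(\mathbb E_{\mu'}r)^2/2$. Since $H(\alpha)\le\alpha\ln(\mathrm e/\alpha)$, stability gives
$$\Delta(\mu')+(\mathbb E_{\mu'}r)^2\le2\tau\ln(\mathrm e/\alpha).\tag{4.7}$$
This also holds for $\alpha=1$, and likewise for columns. Applied to the sets $\{r>t\}$ and $\{r<-t\}$, it gives $\Pr[|r|>t]\le2e^{1-t^2/(2\tau)}$. Hence $\|r\|,\|c\|\to0$ and $\sum\sigma_i^2\to1$.

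Now let $\mu$ be arbitrary, with density $\rho$ relative to the uniform distribution. It is a mixture of the uniform distributions on the sets $\{\rho>t\}$. The mixing density is $\alpha(t)=\Pr[\rho>t]$ for $t\ge0$. Gibbs' inequality against the density $(1+t)^{-2}$ gives
$$\int\alpha(t)\ln\frac1{\alpha(t)}\,dt\le2\int\alpha(t)\ln(1+t)\,dt\le2\,\mathbb E[\rho\ln(1+\rho)]\le2\,\mathrm{KL}(\mu)+2 .$$
By convexity and (4.7), $\Delta(\mu)\le2\tau(2\,\mathrm{KL}(\mu)+3)$, and similarly for $\nu$. So Theorem 4.3 applies, and $Z$ tends to $\mathrm N(0,1)$. As $\mathbb EZ^2=1$, the variables $Z^2$ are uniformly integrable.

Pass to a subsequence on which $p=p(R)\to p_0$. If $p_0=0$, the Cauchy–Schwarz inequality and uniform integrability give $\operatorname{Cov}(C,Z)^2=o(p)$.

If $p_0>0$, let $t\ge0$ be the point where the normal upper tail equals $p_0$. An event $U$ of probability $p$ satisfies $\mathbb E[\pm1_UZ]\le tp+\mathbb E(\pm Z-t)_+$, and this bound tends to $e^{-t^2/2}/\sqrt{2\pi}$. The square $[-t,t]^2$ lies in the disc of radius $t\sqrt2$. Comparing their Gaussian measures gives $(1-2p_0)^2\le1-e^{-t^2}$, that is, $e^{-t^2}\le4p_0(1-p_0)$.

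In both cases $\operatorname{Cov}(C,Z)^2\le(2/\pi+o(1))\,p(1-p)$. Since $L$ is an affine function of $Z$,
$$\varepsilon(R)\ge p(1-p)-\operatorname{Cov}(C,Z)^2\ge\Bigl(1-\frac2\pi-o(1)\Bigr)\frac p2=\Bigl(\frac1\kappa-o(1)\Bigr)p .$$
This contradicts $p>K\varepsilon(R)$. ■

**Lemma 4.8.** *For all sufficiently large $k$, the error bound (2.12) is attained by $\exp O(k^{1/2+2/h}\log^2k)$ disjoint tiles.*

*Proof.* Put $\delta=k^{-12}$. Call a block *finished* if it is stable, or $\varepsilon(R)>\frac14$, or $s(R)\le\delta$. A finished block has $p(R)\le K\varepsilon(R)+4\delta^2$. In the first case this is Lemma 4.6. In the second, $p\le\frac12\le2\varepsilon$. In the third, $p\le2\operatorname{Var}C\le2(\sqrt\varepsilon+\delta)^2$.

Start from an unfinished block. It has $s\le1$, and so $\Phi\le2\sqrt k$. Apply efficient cuts until all leaves of the resulting binary tree are finished. At each inner node $\Phi+\delta\le3\sqrt k\,s$. By concavity, the cut therefore lowers the average of $\ln(\Phi+\delta)$ by at least $\tau H(\alpha)/(3\sqrt k)$. By the chain rule, the leaf containing a random position has entropy at most
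$$H_0=3\sqrt k\,\tau^{-1}\ln(3\sqrt k/\delta)=O(k^{1/2+2/h}\log k).$$

Retain the leaves of relative size at least $e^{-2H_0}$. There are $N\le e^{2H_0}$ of them, and by Markov's inequality they cover at least half of the block. The subtree joining them to the root splits at its branching nodes into $2N-1$ paths. The positions not retained are those lying in the top block of such a path but outside its bottom block. Each such difference is a union of at most two blocks. So the remainder consists of at most $4N$ disjoint blocks.

Repeat this on the unfinished blocks of the remainder, for $\lceil\log_2(1/\delta)\rceil$ rounds. We obtain $\exp O(H_0\log k)$ disjoint finished blocks that cover all but a fraction $\delta$ of the matrix. Take those with majority value 1 as the tiles. The error is at most $K\|\mathbf C-\mathbf L\|_F^2+(\delta+4\delta^2)nd$. ■

### 4.3 A construction for the general case

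Overlapping tiles can follow a threshold of $\mathbf L$ inside a block, so they need not settle for the majority value.

**Lemma 4.9.** *If $K>2$ and $k\ge2$, the error bound (2.12) is attained by $2^{O(\sqrt k\log k)}$ tiles.*

*Proof.* Put $\delta=k^{-12}$. On a block with $\varepsilon(R)>\frac14$ use the majority value, which errs on a fraction at most $2\varepsilon(R)$. On any other block $\mathbb EL^2\le\frac94$, so the SVD gives $L=\langle\alpha_x,\beta_y\rangle$ with $\mathbb E|\alpha|^2=\mathbb E|\beta|^2\le\frac32\sqrt k$. The rows and columns whose vectors have squared length at most $6\sqrt k$ form a *short* block of relative size at least $\frac9{16}$. The rest consists of at most two blocks, on which we recurse. After $\lceil\log_2(1/\delta)\rceil$ rounds we have $O(1/\delta)$ blocks, and a fraction at most $\delta$ is left over.

Consider a short block. Choose $\eta\in(0,\frac12)$ with $2/(1-2\eta)^2=K$. Let $\theta=\eta+(1-2\eta)\theta_0$, where $\theta_0$ is the average of two independent uniform variables on $[0,1]$. Call a position *undecided* if $C=0$ and $L>\theta-\eta$, or if $C=1$ and $L<\theta+\eta$. For $t\ge0$ we have $\Pr[\theta_0<t]=\Pr[1-\theta_0<t]\le2t^2$, so a position is undecided with probability at most $K(C-L)^2$. Fix $\theta$ so that the number of undecided positions is at most its expectation.

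Appending three coordinates and rescaling gives unit vectors with inner products $(L_{xy}-\theta)/\gamma$, where $\gamma=6\sqrt k+1$. A random halfspace through the origin contains both vectors of a position with probability
$$\frac14+\frac1{2\pi}\arcsin\frac{L_{xy}-\theta}\gamma .$$
With $\rho=2\eta/(\pi\gamma)$, this is at most $(1-\rho)/4$ for a decided 0 and at least $(1+\rho)/4$ for a decided 1.

Form a tile from the rows and columns whose vectors lie in all of $T=\lceil(2/\rho)\ln(1/\delta)\rceil$ independent halfspaces. Take $4^T$ independent tiles of this kind. A decided 0 is covered with probability at most $(1-\rho)^T\le\delta$. A decided 1 is missed with probability at most $\exp(-(1+\rho)^T)\le\delta$. For some outcome the total additive error is therefore at most $2\delta nd$, and $T=O(\sqrt k\log k)$. ■

*Proof of Theorem 2.2.* Lemmas 2.3 and 2.4 give the first column and the first row. Theorem 2.7 and $m_+\le m_\perp$ give the centre entry. Apply Lemmas 4.8 and 4.9 with a factor slightly smaller than $K$, followed by Theorem 2.11. Lemma 4.9 gives the last row. Lemma 4.8 gives $\log m_+\le k^{1/2+o(1)}$ for $K>\kappa$, because $h$ is arbitrary. Lemma 2.8 gives the matching lower bound. ■

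## 5 Conclusions and future work

We have measured three versions of the Discrete Basis Problem against the SVD. Each can reach any factor above 2 with a basis whose size does not depend on the dimensions of the data. Locally disjoint decompositions have a second threshold at $2\pi/(\pi-2)$. Between the two thresholds, overlaps reduce the worst-case size from $2^{\Theta(k)}$ to $2^{O(\sqrt k\log k)}$.

Several questions remain. We have not determined what happens at $K=2$, or the growth of $m_+$ at $K=\kappa$. Our limit theorem gives no rate, so we do not know whether the exponent $k^{1/2+o(1)}$ can be replaced by $O(\sqrt k)$ for every $K>\kappa$. We have also not studied the cost of finding the decompositions.

Finally, the last row of Theorem 2.2 is only an upper bound. Both proofs in Section 2.3 use the disjointness of the tiles. Extending Lemma 2.8 to overlapping tiles on the same matrix would give a strong lower bound for Arthur–Merlin protocols for set disjointness, which to our knowledge remains open [GPW16].
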